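# A Short Proof of the Improvement Bound for Bellman Error Basis Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Parr, Painter-Wakefield, Li and Littman that adding the Bellman error to a linear basis reduces the best achievable error by at least the progress of one Bellman backup. The proof compares two right triangles by the triangle inequality. It applies to any starting basis and extends to inexact Bellman errors.

## 1. Introduction

A linear value-function approximation can be no better than the span of its features allows. One way to improve that span is to let the Bellman error of the current solution guide the choice of features (Menache et al., 2005; Keller et al., 2006). Parr et al. (2007) studied the most direct version of this idea, in which the Bellman error itself becomes the next feature, called a Bellman Error Basis Function (BEBF). Their main result, Theorem 3.4, says that the distance from the true value function to the span then falls by at least as much as one backup reduces the error of the current solution.

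Their argument, which is the simplest earlier proof known to us, extends the BEBFs to a complete orthonormal system. It then writes both improvements as quotients in those coordinates and compares the quotients.

Our contribution is a proof without this construction or this calculation. We attach one right triangle to the old span and one to the new span. The new triangle is no taller and no narrower than the old one, and the theorem follows in one line. The proof relies only on the definition of the fixed point and elementary Euclidean geometry.

## 2. Formal Framework and Notation

Consider a Markov chain on states $s_1,\dots,s_n$ with transition matrix $P$, reward vector $R$ and discount $0\le\gamma<1$. The Bellman operator is $TV=R+\gamma PV$, and the true value function $V^*$ is its unique fixed point.

Positive state weights $\rho$ define an inner product and a norm:

$$\langle U,V\rangle=\sum_{i=1}^n\rho[s_i]\,U[s_i]\,V[s_i],\qquad \|V\|=\sqrt{\langle V,V\rangle}.$$

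Parr et al. take $\rho$ to be a stationary distribution of $P$. If that distribution vanishes on some states, we may delete them, since they affect no inner product and cannot be reached from the other states. We assume stationarity only where we say so.

For features $\Phi=[\phi_1,\dots,\phi_k]$, let $\Pi$ be the orthogonal projection onto their span. A *linear fixed point* for $\Phi$ is a function $\hat V$ satisfying

$$\hat V=\Pi T\hat V. \tag{1}$$

This is the solution sought by linear TD (Sutton, 1988) and LSTD (Bradtke & Barto, 1996). For stationary $\rho$, it exists, is unique, and satisfies (Van Roy, 1998)

$$\|V^*-\hat V\|\le\frac{1}{\sqrt{1-\gamma^2}}\,\|V^*-\Pi V^*\|. \tag{2}$$

Eq. (2) explains the interest in reducing $\|V^*-\Pi V^*\|$, but none of our proofs uses it.

## 3. Basis Expansion

The BEBF for $\hat V$ is $\phi_{k+1}=T\hat V-\hat V$. Write $\Phi'=[\Phi,\phi_{k+1}]$, and let $\Pi'$ be the orthogonal projection onto its span. Projections depend only on spans, so it does not matter whether the features are normalized.

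The new span contains $T\hat V=\hat V+\phi_{k+1}$, so $\|V^*-\Pi'V^*\|\le\|V^*-T\hat V\|$. This alone does not show progress, because the backup starts from $\hat V$, which may be worse than $\Pi V^*$. We must rule out the possibility that the backup only recovers accuracy that the old span already offered.

### 3.1. Exact BEBFs

We need two textbook facts about projections. First, $V-\Pi V$ is orthogonal to the span of $\Phi$, so for every $W$ in that span the Pythagorean theorem gives

$$\|V-W\|^2=\|\Pi V-W\|^2+\|V-\Pi V\|^2. \tag{3}$$

In particular, $\Pi V$ is the point of the span nearest to $V$, and taking $W=0$ gives $\|\Pi V\|\le\|V\|$. The same statements hold for $\Phi'$ and $\Pi'$. Second, $V-\Pi'V$ is orthogonal to the larger span and hence to the smaller one, so

$$\Pi\,\Pi'=\Pi. \tag{4}$$

Informally, the proof looks at the right triangles $(V^*,\Pi V^*,\hat V)$ and $(V^*,\Pi'V^*,T\hat V)$. Each has its apex at $V^*$ and its base in one of the two spans. The old base is the projection of the new base, so it is no longer. Any shortening of the hypotenuse must therefore come from a loss of height.

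**Theorem 3.1** *Let $\hat V$ be a linear fixed point for any features $\Phi$, and let $\Phi'=[\Phi,\,T\hat V-\hat V]$. If $x=\|V^*-\hat V\|-\|V^*-T\hat V\|$, then*

$$\|V^*-\Pi V^*\|-\|V^*-\Pi'V^*\|\ \ge\ x.$$

**Proof:** Name the heights and bases of the two triangles:

$$\begin{aligned}
h&=\|V^*-\Pi V^*\|, &\qquad b&=\|\Pi V^*-\hat V\|,\\
h'&=\|V^*-\Pi'V^*\|, & b'&=\|\Pi'V^*-T\hat V\|.
\end{aligned}$$

The new span contains the old one, so $h'\le h$. By Eqs. (1) and (4), $\Pi(\Pi'V^*-T\hat V)=\Pi V^*-\hat V$, so $b\le b'$. Hence

$$\|V^*-\hat V\|=\sqrt{b^2+h^2}\ \le\ \sqrt{{b'}^2+h^2}\ \le\ \sqrt{{b'}^2+{h'}^2}+(h-h')=\|V^*-T\hat V\|+(h-h').$$

The two equalities are Eq. (3) for $\Phi$ and for $\Phi'$. The second inequality is the triangle inequality in the plane, applied to $(b',h)=(b',h')+(0,h-h')$. Thus $x\le h-h'$. ∎

Theorem 3.4 of Parr et al. (2007) is the case in which $\rho$ is stationary and $\Phi$ is a sequence of normalized BEBFs, so it is now proved in full.

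Stationarity serves to guarantee that $x$ is positive. It gives the familiar comparison with the rate of value iteration.

**Corollary 3.2** *If $\rho$ is stationary, then $x\ge(1-\gamma)\|V^*-\hat V\|$ and $\|V^*-\Pi'V^*\|\le\gamma\,\|V^*-\Pi V^*\|$.*

**Proof:** We use the standard contraction argument (Van Roy, 1998). By Jensen's inequality and stationarity,

$$\|PV\|^2\le\sum_{i,j}\rho[s_i]\,P_{ij}\,V[s_j]^2=\|V\|^2 .$$

Since $V^*-T\hat V=\gamma P(V^*-\hat V)$, the first claim follows. Theorem 3.1 then gives $h-h'\ge(1-\gamma)\|V^*-\hat V\|\ge(1-\gamma)h$, which is the second. ∎

The orthogonality results of Parr et al. are no longer prerequisites, but we recall their argument for completeness. By Eq. (1), $\Pi(T\hat V-\hat V)=0$, so each BEBF is orthogonal to all earlier features. A sequence of normalized BEBFs is therefore orthonormal and has at most $n$ members. For stationary $\rho$, the sequence can be continued until the Bellman error vanishes, and then $\hat V=V^*$.

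### 3.2. Approximation

The proof of Theorem 3.1 used only two properties of $T\hat V$: it lies in the enlarged span, and $\Pi$ maps it to $\hat V$. When the new feature is inexact, another function has both properties.

**Theorem 3.3** *Let $\hat V$ and $x$ be as in Theorem 3.1, and let $\phi_{k+1}=T\hat V-\hat V$. For any function $\psi$, let $\Pi'$ now be the orthogonal projection onto the span of $[\Phi,\psi]$. Then*

$$\|V^*-\Pi V^*\|-\|V^*-\Pi'V^*\|\ \ge\ \|V^*-\hat V\|-\|V^*-\Pi'T\hat V\|\ \ge\ x-\|\phi_{k+1}-\psi\|.$$

**Proof:** The function $W=\Pi'T\hat V$ lies in the enlarged span, and $\Pi W=\hat V$ by Eqs. (1) and (4). The proof of Theorem 3.1, with $W$ in place of $T\hat V$, gives the first inequality. The enlarged span also contains $\hat V+\psi$, and $W$ is its nearest point to $T\hat V$, so

$$\|T\hat V-W\|\le\|T\hat V-(\hat V+\psi)\|=\|\phi_{k+1}-\psi\|.$$

Hence $\|V^*-W\|\le\|V^*-T\hat V\|+\|\phi_{k+1}-\psi\|$, which gives the second inequality. ∎

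Thus the span improves by at least the progress of one step of fitted value iteration from $\hat V$ in the enlarged basis. An error of norm $\epsilon$ in the BEBF costs at most $\epsilon$ in the guarantee.

### 3.3. Comparison with the Original Proof

The proof of Parr et al. (2007) has four stages:

1. A lemma and two corollaries provide an orthonormal expansion of $V^*$, obtained by imagining the BEBF process continued to its end.
2. Four squared distances are computed from the coefficients of this expansion.
3. Two differences of squares are factored, to express $x$ and the improvement in the bound as quotients.
4. The numerators and the denominators are compared separately.

We keep two of their ideas. One is that Eq. (1) is the property of $\hat V$ to exploit. The other is the Pythagorean splitting of $V^*-\hat V$, which also underlies Eq. (2).

The step that differs is to split $V^*-T\hat V$ at $\Pi'V^*$ and observe that one base projects onto the other. Rewriting the original proof without coordinates would remove its first stage, but it would leave the squared distances, the quotients and their comparison. Here the inequality $b\le b'$ and one triangle inequality replace all of these. We never compute the coefficient of the new feature or use the fact that only one dimension was added. We also never divide, so the case $\hat V=V^*$ needs no separate treatment.

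### 3.4. Comparison with Later Analyses

The closest later work concerns inexact features. Geramifard et al. (2013, Theorem 3.4) state an improvement bound in terms of $\gamma$ and the angle between the new feature and the Bellman error. Their argument uses a coplanarity lemma and trigonometric cases, and it passes to projection errors by taking the current estimate to be $\Pi V^*$. Theorem 3.1 has to account for the gap between $\hat V$ and $\Pi V^*$, which is our $b$. Fard et al. (2012) bound the error of $\hat V+\psi$ in terms of the error in $\psi$. The second inequality of Theorem 3.3 is a perturbation estimate of the same kind, and the first transfers it to the span.

Other work changes the feature or the quantity being bounded. Sun et al. (2011) add the value function obtained by treating the Bellman error as a reward. Xia and Wainwright (2022) use a connection with Krylov methods to study the convergence of the LSTD solutions themselves. Fathi and Lee (2026) prove a weighted $L_1$ improvement bound for Bellman-operator features in approximate linear programming.

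## 4. Future Work

Theorem 3.1 holds for any positive weights under which a linear fixed point exists, including the unweighted projections in the experiments of Parr et al. For such weights $x$ may be negative, and the bound is then uninformative. It would be useful to have checkable conditions on the sampling distribution that keep $x$ positive along a sequence of BEBFs, even when $T$ is not a contraction in the sampling norm.

## 5. Conclusion

We have reproved the BEBF improvement theorem from two comparisons. Enlarging the span cannot increase its distance from $V^*$, and projecting onto the old span cannot lengthen a vector. The Pythagorean theorem and the triangle inequality turn these into the full bound, for any starting basis.

## References

Bradtke, S., & Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*, *22*, 33–57.

Fard, M. M., Grinberg, Y., Farahmand, A.-m., Pineau, J., & Precup, D. (2012). *Bellman error based feature generation using random projections on sparse spaces*. arXiv:1207.5554.

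Fathi, M., & Lee, C.-G. (2026). *Approximate dynamic programming with basis function learning*. arXiv:2611.24737.

Geramifard, A., Walsh, T. J., Roy, N., & How, J. P. (2013). *Batch-iFDD for representation expansion in large MDPs*. arXiv:1309.6831.

Keller, P., Mannor, S., & Precup, D. (2006). Automatic basis function construction for approximate dynamic programming and reinforcement learning. *Proceedings of the 23rd International Conference on Machine Learning*.

Menache, I., Mannor, S., & Shimkin, N. (2005). Basis function adaptation in temporal difference reinforcement learning. *Annals of Operations Research*, *134*.

Parr, R., Painter-Wakefield, C., Li, L., & Littman, M. (2007). Analyzing feature generation for value-function approximation. *Proceedings of the 24th International Conference on Machine Learning* (pp. 737–744).

Sun, Y., Gomez, F., Ring, M., & Schmidhuber, J. (2011). Incremental basis construction from temporal difference error. *Proceedings of the 28th International Conference on Machine Learning* (pp. 481–488).

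Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, *3*, 9–44.

Van Roy, B. (1998). *Learning and value function approximation in complex decision processes*. Doctoral dissertation, Massachusetts Institute of Technology.

Xia, E., & Wainwright, M. J. (2022). *Krylov-Bellman boosting: Super-linear policy evaluation in general state spaces*. arXiv:2210.11377.
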